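# Implicit Bias of Linearized Graph Convolutional Networks Trained with Control Variates

Claude

*Autonomous unpublished manuscript*

## Abstract

The control variate (CV) algorithm trains a graph convolutional network (GCN) from a few sampled neighbors per node, with the help of stored historical activations. Its gradients approach zero on the exact loss, but it is not known which optimum it selects. We answer this question for linearized GCNs that can fit arbitrary labels, trained on the squared loss by constant-step SGD without dropout. In general, CV does not select the optimum of the exact algorithm. For every graph, depth and stable step size, we determine the mean of its limit exactly. When the output is one neighbor average of stored node predictions, the initial history acts as a permanent set of pseudo-labels, and CV converges under a step size condition that does not involve the staleness of the history. The limits carry over to smooth nonlinear GCNs in the lazy training regime. On one family of graphs the test error of CV tends to zero while exact training does no better than predicting zero, and on another family the roles are reversed.

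## 1 Introduction

Graph convolutional networks (Kipf & Welling, 2017) are expensive to train with minibatches, because each prediction depends on a multi-hop neighborhood. Neighbor sampling (NS) (Hamilton et al., 2017) lowers this cost, but it changes the objective. Chen et al. (2018) repair the objective with a control variate. They store an old activation for every node and sample only the differences between the current and stored activations. They prove that the history becomes exact when the weights are frozen, and that training drives the gradient of the exact loss to zero for any neighbor sample size.

These guarantees suggest that CV is a cheaper route to the model that exact training would return. However, an overparameterized network has many optima, and they predict differently on unlabeled nodes. A bound on the gradient does not distinguish between them. Chen et al. themselves observe that a variant of CV outperforms their exact baseline on PubMed, and suggest that it reaches a better optimum.

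In this paper, we ask which optimum CV selects. We consider the squared loss, constant-step SGD without dropout, and networks that are linear in their parameters and can fit any labels. In this setting the bias of the CV gradient is a fixed linear function of the expected change of the history. The biases therefore telescope. Their total depends only on where the history starts and ends, and it does not disappear when the estimator becomes exact. We obtain four results.

- **Any depth (Theorem 1).** For every stable step size, which includes all small ones, the mean limit solves an explicit linear system. If the nodes of each layer are refreshed equally often, the implicit regularizer is the variance of NS, weighted by the step size and the mean time between refreshes.
- **One sampled layer (Theorem 2).** Suppose the output is a neighbor average of the stored predictions $x_v^\top w$. On any graph, the mean limit is the interpolant that minimizes
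$$\|w-w_0\|^2+\gamma\sum_v\Lambda_v\,(x_v^\top w-\bar h_{0,v})^2 .$$
Here $\gamma$ is the step size, $\bar h_0$ is the initial history, and the weights $\Lambda_v$ are explicit. Exact training minimizes only the first term. For mean aggregation, every $\gamma<1/\max_v\|x_v\|^2$ converges, however large the graph is. We also bound the fluctuation of the limit.
- **Nonlinear networks (Theorem 3).** In the lazy regime, and for stable step sizes, a smooth GCN has the same limit as its linearization.
- **Test error (Theorem 4).** The change of optimum can decide whether anything is learned, in either direction.

To our knowledge, this is the first characterization of the solution selected by CV training.

## 2 Backgrounds

We first fix the model and the algorithm, and then review earlier work.

### 2.1 Graph Convolutional Networks

Let $\mathbf n(u)$ be the neighbors of node $u$, including $u$ itself, and let $n(u)=|\mathbf n(u)|$. The propagation matrix $P$ has $P_{uv}=0$ unless $v\in\mathbf n(u)$. *Mean aggregation* is the case $P_{uv}=1/n(u)$. A network with parameters $w\in\mathbb R^d$ and $L$ sampled layers computes
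$$h_v^{(0)}=\phi_v^{(0)}(w),\qquad h_u^{(l+1)}=\phi_u^{(l+1)}\big((Ph^{(l)})_u,\,w\big),\qquad z_u=h_u^{(L)}\in\mathbb R. \tag{1}$$
The hidden layers may have any width. This form includes the usual GCN. It also includes the preprocessing strategy of Chen et al. (2018), in which the first aggregation is precomputed and the first layer becomes $\phi^{(0)}$.

There are $m$ labeled nodes $\mathcal V_{\mathcal L}$, with labels $y\in\mathbb R^m$ and outputs $z(w)\in\mathbb R^m$. The loss is $\mathcal L(w)=\|z(w)-y\|^2/(2m)$. An *interpolant* is a $w$ with $z(w)=y$.

We call the network *linear* if, after stacking the nodes,
$$h^{(0)}=F^{(0)}w,\qquad h^{(l+1)}=A^{(l)}Ph^{(l)}+F^{(l+1)}w, \tag{2}$$
where $A^{(l)}$ is block diagonal over nodes. Linearizing any smooth network (1) gives such a network. We then write $h^{(l)}=H_lw$ and $z=Jw$. **We assume throughout that $J$ has rank $m$.** Let $Q$ be the orthogonal projection onto $\ker J$, and write $\|a\|_S^2=a^\top Sa$.

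### 2.2 Control Variate Training

CV keeps a history $\bar h^{(l)}$ for each $0\le l<L$. Each iteration makes a fresh, independent random draw and runs the following steps.

1. Draw a uniform minibatch $\mathcal B\subset\mathcal V_{\mathcal L}$ of size $B$. Independently for each layer $l$ and node $u$, sample $\min(D,n(u))$ neighbors uniformly without replacement. Rescale the sampled entries of $P$ to obtain $\hat P^{(l)}$ with mean $P$.
2. Run (1) with each aggregate replaced by $\hat P^{(l)}(\hat h^{(l)}-\bar h^{(l)})+P\bar h^{(l)}$. Here $\hat h^{(l)}$ and $\hat z$ denote the resulting activations and outputs.
3. Let $\hat J=\partial\hat z/\partial w$, with the history held fixed. Set $w^+=w-\gamma g$, where $g=\frac1B\sum_{u\in\mathcal B}\hat J_u^\top(\hat z_u-y_u)$ and $\gamma>0$.
4. Replace $\bar h_v^{(l)}$ by the value $\hat h_v^{(l)}$ from Step 2, for every $v$ in the receptive field $\mathcal R^{(l)}$.

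By default, $\mathcal R^{(L)}=\mathcal B$, and $\mathcal R^{(l)}$ consists of the neighbors sampled by the nodes of $\mathcal R^{(l+1)}$. Except in Theorems 2 and 4, the sets $\mathcal R^{(l)}$ with $l<L$ may contain further nodes, provided that $\mathcal R^{(l)}$ is independent of $(\hat P^{(0)},\dots,\hat P^{(l-1)})$.

Let $p_l$ be the diagonal matrix of the refresh probabilities $\Pr(v\in\mathcal R^{(l)})$. A node with probability zero is never read at layer $l$, so we remove it from that layer. Then $p_l$ is invertible. The *exact algorithm* is the case $D\ge\max_un(u)$.

### 2.3 Convergence Guarantees

Chen et al. (2018) prove that the expected squared gradient norm of CV is $O(N^{-1/2})$ after $N$ iterations, using a step size of order $N^{-1/2}$. Noel et al. (2025) extend this to Adam-type methods. Both analyses bound the effect of staleness by a multiple of the step size. Cong et al. (2021) obtain an $O(1/N)$ rate by also reducing the variance of the backward pass. For subgraph methods with histories, Fey et al. (2021) bound the approximation error and Shi et al. (2023) prove stationarity. These results cover more general losses than ours, but they do not identify the limit.

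### 2.4 Implicit Bias

On a linear model, exact stochastic gradients lie in the row space of $J$. Convergent SGD therefore selects the interpolant $w^{\rm ex}$ nearest to $w_0$ (see Gunasekar et al., 2018). The same argument covers SAGA (Defazio et al., 2014) and delayed gradients, since they only recombine such gradients. For stochastic steepest descent in classification, Li et al. (2026) show that variance reduction *restores* the implicit bias of full-batch training. Explicit preconditioning does change the selected interpolant, and can help or hurt (Amari et al., 2021).

The closest works on graphs study samplers without a history. Niu et al. (2025) show that layer-wise and node-wise sampling change the neural tangent kernel of a wide GCN. Wang et al. (2026) derive a modified loss for subgraph sampling by backward error analysis. In those settings the sampling error stays in the forward pass. Under CV it vanishes, so any remaining bias must come from the transient.

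## 3 A Conservation Law

In this section and the next, the network is linear. We describe the state by the residual $r=Jw-y$ and the staleness errors $e^{(l)}=\bar h^{(l)}-H_lw$.

### 3.1 Bias of the Gradient

The sampling noise of layer $l$ reaches the output through the random matrix
$$T_l=A^{(L-1)}\hat P^{(L-1)}\cdots A^{(l+1)}\hat P^{(l+1)}\,A^{(l)}(\hat P^{(l)}-P).$$
Let $\Sigma_l=\frac1m\mathbb E\,T_l^\top T_l$. Appendix A proves the following identities.

**Proposition 1.** *Given the current state,*
$$\mathbb Eg=\frac1mJ^\top r-\sum_lH_l^\top\Sigma_le^{(l)},\qquad \mathbb E\big[\bar h^{(l)+}-\bar h^{(l)}\big]=-p_le^{(l)}, \tag{3}$$
$$\rho:=\mathbb E\,\frac1B\sum_{u\in\mathcal B}(\hat z_u-y_u)^2=\frac{\|r\|^2}{m}+\sum_l\|e^{(l)}\|^2_{\Sigma_l}. \tag{4}$$

NS is the case of a zero history. Hence $\|H_lw\|^2_{\Sigma_l}$ is the contribution of layer $l$ to the variance of NS.

For a single aggregation of scalars, the usual formula for sampling without replacement (Chen et al., 2018, Proposition 1) gives
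$$\operatorname{Var}(\hat Ph)_u=c_u\Big[n(u)\sum_vP_{uv}^2h_v^2-(Ph)_u^2\Big]=\frac{c_u}{2}\sum_{v,v'\in\mathbf n(u)}(P_{uv}h_v-P_{uv'}h_{v'})^2. \tag{5}$$
Here $c_u=\frac{n(u)-D}{D(n(u)-1)}$ if $n(u)>D$, and $c_u=0$ otherwise, so $c_u\le1/D$. For mean aggregation, (5) is a graph Laplacian energy on pairs of nodes with a common neighbor.

### 3.2 The Conserved Quantity

The same errors $e^{(l)}$ drive both equations in (3). Eliminating them and using $QJ^\top=0$ proves our main tool.

**Proposition 2.** *For every step size,*
$$\mu_t=Q\Big(w_t+\gamma\sum_lH_l^\top\Sigma_l\,p_l^{-1}\,\bar h_t^{(l)}\Big)$$
*is a martingale.*

The exact algorithm conserves $Qw_t$. Under CV, the mean of $Qw_t$ moves to compensate for the movement of the history.

The bias in (3) arises because the forward and backward passes share their sample, as in the double sampling problem of residual gradient methods (Baird, 1995). If $\hat J$ used an independent neighbor sample, we would have $\mathbb Eg=J^\top r/m$, and $Q\,\mathbb Ew_t$ would be constant.

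## 4 Theoretical Results

We call $\gamma$ *stable* if $\sum_t\mathbb E(\|r_t\|^2+\|e_t\|^2)<\infty$ from every initial state. Let $\beta$ be an upper bound on $\|\hat J_u\|^2$ over all labeled nodes and all draws. For $z=P^LXw$ with mean aggregation, one can take $\beta=\max_v\|x_v\|^2$ at every depth.

### 4.1 The Selected Optimum

**Theorem 1.** *Consider a linear network of any depth on any graph, with any $D\ge1$ and any initial state $(w_0,\bar h_0)$.*

*(a) Every sufficiently small $\gamma$ is stable.*

*(b) If $\gamma$ is stable, then $w_t$ converges to a random interpolant $w_\infty$, almost surely and geometrically in mean square. Its mean is the unique solution $w$ of*
$$Jw=y,\qquad Q\Big[w-w_0+\gamma\sum_lH_l^\top\Sigma_l\,p_l^{-1}\big(H_lw-\bar h_0^{(l)}\big)\Big]=0. \tag{6}$$

*(c) Suppose each $p_l$ is a scalar multiple of the identity, and identify it with that scalar. For every $\gamma<1/\beta$, stable or not, $\mathbb Ew_t$ converges to*
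$$\arg\min_{Jw=y}\ \|w-w_0\|^2+\sum_l\frac{\gamma}{p_l}\,\big\|H_lw-\bar h_0^{(l)}\big\|^2_{\Sigma_l}. \tag{7}$$

Equation (6) is exact at the given step size. With zero initialization, (7) shows that the variance which CV removes from the estimator returns as a regularizer. Its weight at layer $l$ is the step size times the mean time $1/p_l$ between refreshes. Starting from an exact history, $\bar h_0^{(l)}=H_lw_0$, does not remove this term.

The hypothesis of (c) holds, for example, on a fully labeled vertex-transitive graph, and on disjoint cliques of equal size with one labeled node each. Part (c) concerns only the mean. The proof is in Appendix B.

### 4.2 One Sampled Layer

We now take $L=1$, $h^{(0)}=Xw$ and $z=Ph^{(0)}$, with the default receptive field. The rows of $X$ are $x_v^\top$.

This is the linearization of a two-layer GCN with preprocessing in either of two cases: the last weight matrix is frozen, or the history is stored after multiplication by that matrix. In both cases $x_v$ is the gradient of the prediction of node $v$ before averaging. If the last matrix is trained and the history is stored before it, Theorem 1 applies but the next theorem does not.

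Let $p_v$ be the refresh probability of node $v$, and set
$$\beta=\max_{u\in\mathcal V_{\mathcal L},\,v\in\mathbf n(u)}n(u)^2P_{uv}^2\|x_v\|^2,\qquad \Lambda_v=\frac{1}{m\,p_v}\sum_{u\in\mathcal V_{\mathcal L}}c_u\,n(u)P_{uv}^2 .$$
With $\Lambda=\operatorname{diag}(\Lambda_v)$, define $S=I+\gamma X^\top\Lambda X$ and
$$\Omega(w)=\|w-w_0\|^2+\gamma\sum_v\Lambda_v(x_v^\top w-\bar h_{0,v})^2,\qquad w^\dagger=\arg\min_{Jw=y}\Omega(w).$$

**Theorem 2.** *For this network, on any graph and for any $D\ge1$, let $\gamma<1/\beta$. Then:*

*(a) $\gamma$ is stable, and $\displaystyle\sum_{t\ge0}\mathbb E\mathcal L(w_t)\le\frac{\Omega(w^\dagger)}{2\gamma(1-\gamma\beta)}$.*

*(b) $\mathbb Ew_\infty=w^\dagger$.*

*(c) If $\gamma\beta\le\frac12$, then $\mathbb E\|w_\infty-w^\dagger\|_S^2\le4\,(1+2B/D)\,\gamma\beta\;\Omega(w^\dagger)$.*

The step size condition does not involve the refresh probabilities, so the history may be arbitrarily stale. As a condition on $\gamma\beta$, it is optimal within a factor of two: for one isolated labeled node, $r^+=(1-\gamma\beta)r$.

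The proof is in Appendix C. Its key step is that $\Sigma_0$ differs from a diagonal matrix by a term which the loss controls and which $QX^\top$ annihilates.

**Pseudo-labels.** With frozen weights, CV forgets its initial history after finitely many epochs (Chen et al., 2018, Theorem 1). During training, the value $\bar h_{0,v}$ instead becomes a target for node $v$, whether or not $v$ is labeled. For mean aggregation with all labeled degrees at least $2D$, Appendix C shows that
$$\frac1{2BD^2}\le\Lambda_v\le\frac1{D^2} \tag{8}$$
for every neighbor $v$ of a labeled node, however rarely $v$ is sampled.

Fix $B$, $D$ and $\beta$. The total weight of the pseudo-labels is then of order $\gamma$ times the number of these neighbors. With zero initialization, the relative mean squared fluctuation in (c) is $O(\gamma)$ on every graph. A small step size on a large graph can thus give a nearly deterministic limit with a large pseudo-label term.

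**Whitening.** With zero initialization, $w^\dagger=S^{-1}J^\top(JS^{-1}J^\top)^{-1}y$. Let $K=XX^\top$ over all nodes, and put $\Lambda_v=0$ at nodes that are never sampled. Exact training interpolates with the kernel $PKP^\top$. The mean CV predictor interpolates with $PK_\gamma P^\top$, where
$$K_\gamma=XS^{-1}X^\top=(I+\gamma K\Lambda)^{-1}K .$$
If $\Lambda=\lambda I$, each eigenvalue $\kappa$ of $K$ becomes $\kappa/(1+\gamma\lambda\kappa)$. The eigenvalues well above $1/(\gamma\lambda)$ are made nearly equal.

## 5 Handling Nonlinear Activations

We return to the network (1), and assume that the maps $\phi$ are three times continuously differentiable. We start CV at $w_0$ with labels $z(w_0)+\delta y$ and history $h(w_0)+\delta b$, and let $\delta\downarrow0$. Up to rescaling, this is the lazy regime of Chizat et al. (2019).

The *linearized run* applies CV to the network (2) formed by the derivatives of the maps $\phi$ along the exact forward pass at $w_0$. It has labels $y$, initial parameters $0$ and initial history $b$, and it uses the same random draws. Denote its limit by $w_\infty^{\rm lin}$.

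**Theorem 3.** *Fix the graph and the network. Suppose that the linearized network has $\operatorname{rank}J=m$ and that $\gamma$ is stable for it. With probability $1-O(\delta)$, the nonlinear run converges to an interpolant $w_\infty^\delta$. Moreover, $(w_\infty^\delta-w_0)/\delta\to w_\infty^{\rm lin}$ in probability.*

The step size stays fixed in this limit. Whenever the bias of Section 4 is nonzero, it therefore has the same order in $\delta$ as the whole displacement of the parameters. The proof is in Appendix D.

## 6 Effect on the Test Error

We compare the two optima on a simple community model. The graph consists of $m$ disjoint cliques of $n$ nodes, with mean aggregation and one labeled node per clique. Each clique has an independent uniform class $y\in\{\pm1\}$. The features in $\mathbb R^{1+k}$ follow one of two models, with all the random variables independent.

- **Model I.** $x_v=(n^{-3/4}y,\ \xi_v)$, where $\xi_v$ is uniform on the unit sphere of $\mathbb R^k$. The signal is weak, but it is constant within a clique.
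- **Model II.** $x_v=(y+\eta_v,\ n^{-1/4}\zeta)$, where $\eta_v$ is a uniform sign and $\zeta$ is one uniform unit vector per clique. The signal is strong, but it varies within a clique.

We train the network of Section 4.2 from zero parameters and zero history. The test error is $\operatorname{Err}(w)=\mathbb E(\bar x^\top w-y)^2$, where $\bar x$ is the mean feature of a new clique. Note that $\operatorname{Err}(0)=1$.

**Theorem 4.** *Fix $k\ge m\ge B\ge1$, $D\ge1$ and $0<\gamma<1/5$, and let $n\to\infty$. With probability tending to one, $J$ has rank $m$. The limits of the two algorithms satisfy:*

| | Exact algorithm | CV |
|---|---|---|
| Model I | $\operatorname{Err}(w^{\rm ex})\ge1-o_P(1)$ | $\operatorname{Err}(w_\infty)=O_P(n^{-1/2})$ |
| Model II | $\operatorname{Err}(w^{\rm ex})=O_P(n^{-1/2})$ | $\mathbb E[\operatorname{Err}(w_\infty)\mid\text{data}]\ge1-o_P(1)$ |

All four limits have zero training loss. In Model I, CV learns from a single label, while the exact algorithm fails with as many as $k$ labels. In Model II, CV prefers the clique identifiers to the signal. The proof is in Appendix E.

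## 7 Conclusions

Eliminating the variance of the forward pass does not make CV equivalent to exact training. For linearized GCNs with the squared loss, the history leaves an explicit bias in the final model, and this bias can help or hurt.

We have not treated cross-entropy, dropout, adaptive optimizers or feature learning, so we do not claim to explain the PubMed observation. We also leave open which deeper networks are stable at step sizes independent of the staleness.

## A One-Step Identities

**Proof of Proposition 1.** Let $\varepsilon^{(l)}=\hat h^{(l)}-H_lw$. Then $\varepsilon^{(0)}=0$ and
$$\varepsilon^{(l+1)}=A^{(l)}\big[\hat P^{(l)}\varepsilon^{(l)}-(\hat P^{(l)}-P)e^{(l)}\big].$$
Unroll this recursion, and then differentiate in $w$ with the history fixed. This gives
$$\hat z-y=r-\sum_lT_le^{(l)},\qquad \hat J=J+\sum_lT_lH_l. \tag{9}$$

The matrix $T_l$ has mean zero given the samples of all layers above $l$. Those samples determine $T_j$ for every $j>l$. Hence $\mathbb ET_l=0$, and $\mathbb ET_l^\top T_j=0$ for $j\ne l$. Averaging over the independent minibatch gives $\mathbb Eg=\frac1m\mathbb E\hat J^\top(\hat z-y)$ and $\rho=\frac1m\mathbb E\|\hat z-y\|^2$. Substituting (9) proves (4) and the first identity of (3).

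Let $\mathbf 1_l$ be the coordinate projection onto $\mathcal R^{(l)}$. The history changes by $\mathbf 1_l(\varepsilon^{(l)}-e^{(l)})$. The vector $\varepsilon^{(l)}$ has mean zero and depends only on the samples below layer $l$, so it is independent of $\mathbf 1_l$. This proves the second identity of (3). ∎

Write $s=(r,e)$ and $\Delta w=-\gamma g$. For each draw, $\Delta w$ is linear in $s$ by (9), and
$$r^+=r+J\Delta w,\qquad e^{(l)+}=(I-\mathbf 1_l)e^{(l)}+\mathbf 1_l\varepsilon^{(l)}-H_l\Delta w. \tag{10}$$
Thus $s_t$ evolves by i.i.d. linear maps. These maps take finitely many values and do not depend on $y$. Since $J$ is onto, every $s_0$ comes from some initial state.

**Lemma 1.** *If $\gamma$ is stable, there are a positive definite quadratic form $\Phi$ and a number $\theta_0<1$ with $\mathbb E\Phi(s^+)\le\theta_0\Phi(s)$ for all $s$.*

*Proof.* The function $\Phi(s)=\sum_{t\ge0}\mathbb E[\|s_t\|^2\mid s_0=s]$ is a finite quadratic form. Hence $\|s\|^2\le\Phi(s)\le\kappa\|s\|^2$ for some $\kappa$. Also $\mathbb E\Phi(s^+)=\Phi(s)-\|s\|^2\le(1-1/\kappa)\Phi(s)$. ∎

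**Lemma 2.** *We have $\mathbb E\|g\|^2\le\beta\rho$. For any interpolant $w^*$, put $a^{(l)}=H_l(w-w^*)$ and $\bar a^{(l)}=\bar h^{(l)}-H_lw^*$. Then*
$$\mathbb E\|w^+-w^*\|^2\le\|w-w^*\|^2-\gamma(1-\gamma\beta)\rho-\gamma\frac{\|r\|^2}m-\gamma\sum_l\Big(\|a^{(l)}\|_{\Sigma_l}^2-\|\bar a^{(l)}\|_{\Sigma_l}^2\Big).$$

*Proof.* By convexity, $\|g\|^2\le\frac\beta B\sum_{u\in\mathcal B}(\hat z_u-y_u)^2$, which gives the first claim. In each layer $\bar a=a+e$, so $-2a^\top\Sigma e=\|a\|_\Sigma^2+\|e\|_\Sigma^2-\|\bar a\|_\Sigma^2$. By (3) and (4),
$$2\langle\mathbb Eg,\,w-w^*\rangle=\rho+\frac{\|r\|^2}m+\sum_l\Big(\|a^{(l)}\|_{\Sigma_l}^2-\|\bar a^{(l)}\|_{\Sigma_l}^2\Big).$$
Expanding $\|w-w^*-\gamma g\|^2$ finishes the proof. ∎

We will cancel the last sum by adding a history term to the squared distance. Potentials of this general kind, and auxiliary iterates that combine the parameters with a stored table, are familiar from work on SAGA (Defazio et al., 2014; Hofmann et al., 2015).

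## B Proof of Theorem 1

Write $M=\sum_lH_l^\top\Sigma_lp_l^{-1}H_l$.

**(a)** Let $p>0$ be the smallest refresh probability. The constants $\kappa_i$ below do not depend on $\gamma$ or on the state. Put $\tilde e^{(l)}=(I-\mathbf 1_l)e^{(l)}+\mathbf 1_l\varepsilon^{(l)}$. Its two terms have disjoint supports, and $\varepsilon^{(l)}$ is linear in the $e^{(j)}$ with $j<l$. Therefore
$$\mathbb E\|\tilde e^{(l)}\|^2\le(1-p)\|e^{(l)}\|^2+\kappa_1\sum_{j<l}\|e^{(j)}\|^2 .$$
Define $\alpha_j=1+\frac{2\kappa_1}p\sum_{l>j}\alpha_l$ from the top layer down, and let $U(e)=\sum_l\alpha_l\|e^{(l)}\|^2$. Then $U(e)\ge\|e\|^2$ and $\mathbb EU(\tilde e)\le(1-p/2)U(e)$. Since $\|\Delta w\|=O(\gamma\|s\|)$, Young's inequality and (10) give
$$\mathbb EU(e^+)\le(1-p/4)U(e)+\kappa_2\gamma^2\|s\|^2 .$$
Let $\sigma>0$ be the least eigenvalue of $JJ^\top/m$. By (3) and Young's inequality,
$$\mathbb E\|r^+\|^2\le(1-\gamma\sigma)\|r\|^2+\kappa_3\gamma\|e\|^2+\kappa_4\gamma^2\|s\|^2 .$$
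For small $\gamma$, adding the two bounds shows that $\mathbb E[\|r_t\|^2+U(e_t)]$ decays geometrically.

**(b)** By Lemma 1, $\mathbb E\|s_t\|^2$ and $\mathbb E\|\Delta w_t\|^2$ decay geometrically. Hence $w_t$ converges almost surely and geometrically in $L^2$. Since $s_t\to0$, we have $Jw_\infty=y$ and $\bar h_t^{(l)}\to H_lw_\infty$ in $L^2$. Passing to the limit in $\mathbb E\mu_t=\mu_0$ shows that $\mathbb Ew_\infty$ solves (6).

For uniqueness, apply this conclusion with $y=0$, $\bar h_0=0$ and an arbitrary $w_0\in\ker J$. It provides $\nu\in\ker J$ with $Q(I+\gamma M)\nu=w_0$. Thus $Q(I+\gamma M)$ maps $\ker J$ onto itself, and so it is injective on $\ker J$.

**(c)** The conditional means (3) are affine in the state. The mean state therefore obeys the deterministic recursion
$$w^+=w-\gamma G,\qquad \bar h^{(l)+}=\bar h^{(l)}-p_le^{(l)},$$
where $G$ is $\mathbb Eg$ evaluated at the mean state. In the rest of this proof, all quantities refer to that state. Fix an interpolant $w^*$, and let
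$$\Psi=\|w-w^*\|^2+\sum_l\frac\gamma{p_l}\|\bar a^{(l)}\|^2_{\Sigma_l}.$$
By Jensen's inequality, the bound of Lemma 2 also holds for $\|w-\gamma G-w^*\|^2$. We have $\bar a^{(l)+}=(1-p_l)\bar a^{(l)}+p_la^{(l)}$. By convexity, the $l$-th history term of $\Psi$ grows by at most $\gamma(\|a^{(l)}\|^2_{\Sigma_l}-\|\bar a^{(l)}\|^2_{\Sigma_l})$. Hence $\Psi^+\le\Psi-\gamma(1-\gamma\beta)\rho$.

It follows that $\rho_t\to0$. Then $r_t\to0$, and $G_t\to0$ because $\|G_t\|^2\le\beta\rho_t$. The recursion $e^{(l)+}=(1-p_l)e^{(l)}+\gamma H_lG$ now gives $e_t\to0$.

By Proposition 2, the mean iterates satisfy both equations of (6) up to errors that tend to zero. Here $M$ is symmetric and positive semidefinite. So the linear map $w\mapsto(Jw,\,Q(I+\gamma M)w)$ is injective, and (6) is the optimality condition of the strictly convex problem (7). The mean iterates therefore converge to its solution. ∎

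## C Proof of Theorem 2

Each $\hat J_u^\top$ is an average of vectors $n(u)P_{uv}x_v$, so the stated $\beta$ bounds $\|\hat J_u\|^2$. Let $P_u$ be row $u$ of $P$. By (5),
$$\Sigma_0=C-N,\qquad C=\operatorname{diag}(p_v\Lambda_v),\qquad N=\frac1m\sum_{u\in\mathcal V_{\mathcal L}}c_uP_u^\top P_u .$$
We use two properties of $N$. First, $QX^\top N=0$, because each $P_uX$ is a row of $J$. Second, if $w^*$ is an interpolant and $a=X(w-w^*)$, then $\|a\|_N^2\le\|r\|^2/m$, because $P_ua=r_u$ and $c_u\le1$.

**The weights.** Let
$$q_v=\frac1m\sum_{u\in\mathcal V_{\mathcal L}:\,v\in\mathbf n(u)}\min\Big(1,\frac D{n(u)}\Big).$$
This is the probability that a uniformly chosen member of the minibatch samples $v$. Hence $q_v\le p_v\le Bq_v$. Since $c_u\le1/D$, and $c_u=0$ when $n(u)\le D$, we get $C_{vv}\|x_v\|^2\le\beta q_v/D^2$. Therefore
$$\Lambda_v\|x_v\|^2\le\beta/D^2. \tag{11}$$
For mean aggregation with labeled degrees at least $2D$, we have $1/(2D)\le c_u\le1/D$. Then $q_v/(2D^2)\le C_{vv}\le q_v/D^2$, which proves (8).

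**(a)** Fix any interpolant $w^*$, and let $\Psi=\|w-w^*\|^2+\gamma\|\bar a\|_\Lambda^2$. Initially $\Psi=\Omega(w^*)$. A refresh replaces $\bar a_v$ by $a_v$, so
$$\mathbb E\|\bar a^+\|_\Lambda^2-\|\bar a\|_\Lambda^2=\|a\|_C^2-\|\bar a\|_C^2 .$$
Add $\gamma$ times this identity to Lemma 2, and use the second property of $N$. We obtain
$$\mathbb E\Psi^+\le\Psi-\gamma(1-\gamma\beta)\rho-\gamma\|\bar a\|_N^2. \tag{12}$$
Summing (12) with $w^*=w^\dagger$ and using $\rho\ge2\mathcal L(w)$ proves the bound on the loss.

It also shows that $\mathbb E\|r_t\|^2$ and $\mathbb E\|\Delta w_t\|^2\le\gamma^2\beta\,\mathbb E\rho_t$ are summable. With $p=\min_vp_v$, equation (10) gives
$$\|e_{t+1}\|_{L^2}\le\sqrt{1-p}\,\|e_t\|_{L^2}+\|X\|\,\|\Delta w_t\|_{L^2}.$$
So $\mathbb E\|e_t\|^2$ is summable too, and $\gamma$ is stable.

For later use, letting $t\to\infty$ in $\mathbb E\Psi_t\le\Psi_0$ gives
$$\mathbb E\|w_\infty-w^*\|_S^2\le\Omega(w^*)\quad\text{for every interpolant }w^*. \tag{13}$$

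**(b)** By the first property of $N$, we have $QX^\top\Sigma_0p_0^{-1}=QX^\top\Lambda$. Hence $\mu_t=Q(w_t+\gamma X^\top\Lambda\bar h_t)$, and (6) reads $Jw=y$, $QSw=\mu_0$. These are the optimality conditions of $w^\dagger$.

**(c)** Let $\nu=w_\infty-w^\dagger$. Then $\nu\in\ker J$ and $QS\nu=\mu_\infty-\mu_0$. Since $S\succeq I$,
$$\|\nu\|_S^2=\langle\nu,\mu_\infty-\mu_0\rangle\le\|\nu\|_S\,\|\mu_\infty-\mu_0\|.$$
Martingale increments are orthogonal, so $\mathbb E\|\nu\|_S^2\le\sum_t\mathbb E\|\mu_{t+1}-\mu_t\|^2$.

One increment equals $-\gamma Q\big(g+\sum_{v\in\mathcal R^{(0)}}\Lambda_ve_vx_v\big)$. At most $BD$ nodes are refreshed. By the Cauchy–Schwarz inequality and (11),
$$\mathbb E\Big\|\sum_{v\in\mathcal R^{(0)}}\Lambda_ve_vx_v\Big\|^2\le\frac{\beta B}D\;\mathbb E\sum_{v\in\mathcal R^{(0)}}\Lambda_ve_v^2=\frac{\beta B}D\|e\|_C^2 .$$
Take $w^*=w^\dagger$ and put $\chi=\rho/2+\|\bar a\|_N^2$. Since $e=\bar a-a$,
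$$\|e\|_C^2\le\|e\|_{\Sigma_0}^2+2\|a\|_N^2+2\|\bar a\|_N^2\le2\rho+2\|\bar a\|_N^2\le4\chi .$$
Also $\mathbb E\|g\|^2\le2\beta\chi$. The conditional second moment of an increment is therefore at most $4\gamma^2\beta(1+2B/D)\chi$. For $\gamma\beta\le1/2$, inequality (12) gives $\gamma\sum_t\mathbb E\chi_t\le\Omega(w^\dagger)$, and the claim follows. ∎

## D Proof of Theorem 3

Use the coordinates $w$ and $s=(r,e)$, where $r$ is $z(w)$ minus the labels and $e=\bar h-h(w)$. Initially $s_0=\delta(-y,b)$.

For each of the finitely many draws $\omega$, one iteration has the form $(\Delta w,s^+)=\Gamma_\omega(w,s)$. The map $\Gamma_\omega$ is $C^2$ and does not depend on $\delta$. If $s=0$, the sampled forward pass is exact and the residual is zero, so $\Gamma_\omega(w,0)=0$.

The derivative $\partial_s\Gamma_\omega(w_0,0)$ is the corresponding map of the linearized run. Indeed, at this point every sampled aggregate equals the exact one, so the forward pass differentiates to that of (2). The derivative of $\hat J$ does not contribute, because it multiplies a zero residual. By Taylor's theorem, near $(w_0,0)$,
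$$\Gamma_\omega(w,s)=\partial_s\Gamma_\omega(w_0,0)\,s+O\big((\|w-w_0\|+\|s\|)\,\|s\|\big).$$

Take $\Phi$ from Lemma 1. There are $\eta>0$, $\theta\in(0,1)$ and $\kappa\ge1$ such that, whenever $\|w-w_0\|\le\eta$ and $\|s\|\le\eta$,
$$\mathbb E\Phi(s^+)\le\theta^2\Phi(s),\qquad\|\Delta w\|\le\kappa\|s\| .$$
Let $\tau$ be the first time at which the run is outside this neighborhood. Induction gives $\mathbb E[\Phi(s_t)\mathbf 1\{t\le\tau\}]\le\theta^{2t}\Phi(s_0)$. Hence, for a constant $\kappa'$ and all $T\ge0$,
$$\mathbb E\sum_{T\le t\le\tau}\|s_t\|\le\kappa'\delta\,\theta^T. \tag{14}$$

If $\tau<\infty$, then $\sum_{t\le\tau}\|s_t\|\ge\eta/\kappa$. Markov's inequality gives $\Pr(\tau<\infty)=O(\delta)$. On the event $\tau=\infty$, the series $\sum_t\|s_t\|$ is almost surely finite, so $w_t$ converges to an interpolant. Moreover, (14) gives
$$\mathbb E\big[\mathbf 1\{\tau=\infty\}\,\|w_\infty^\delta-w_T\|/\delta\big]\le\kappa\kappa'\theta^T,$$
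uniformly in $\delta$.

For fixed $T$ and fixed draws, the chain rule gives $(w_T-w_0)/\delta\to w_T^{\rm lin}$. Finally, $w_T^{\rm lin}\to w_\infty^{\rm lin}$ in $L^2$ by Theorem 1. Letting first $\delta\to0$ and then $T\to\infty$ proves the theorem. ∎

## E Proof of Theorem 4

Write $w=(w_1,w')$, and let a bar denote an average over a clique. In both models $\beta\le5$, so Theorem 2 applies whenever $J$ has rank $m$. It applies also to the exact algorithm. The iterates of that algorithm stay in the row space of $J$, so they converge to the minimum norm interpolant $w^{\rm ex}$.

For CV with $n>D$, we have $p_v=BD/(mn)$. Hence $\Lambda=\lambda I$, where
$$\lambda=\frac{n-D}{BD^2(n-1)}\longrightarrow\frac1{BD^2}.$$

**Model I.** The test error is
$$\operatorname{Err}(w)=(n^{-3/4}w_1-1)^2+\frac{\|w'\|^2}{kn}.$$
The $m\times k$ matrix with rows $\sqrt n\,\bar\xi$ converges in law to a Gaussian matrix, which has rank $m$ almost surely. So with probability tending to one, $J$ has rank $m$ and there is an interpolant $(0,w')$, whose norm is $O_P(n^{1/2})$. Then $\|w^{\rm ex}\|=O_P(n^{1/2})$, so $n^{-3/4}w_1^{\rm ex}=o_P(1)$ and $\operatorname{Err}(w^{\rm ex})\ge1-o_P(1)$.

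For CV, take the interpolant $w^*=(n^{3/4},0)$. It has $\Omega(w^*)=n^{3/2}+\gamma\lambda mn$. Let $\nu=w_\infty-w^*$. By (13) and Markov's inequality, $\|X\nu\|^2=O_P(n^{3/2})$. On the other hand, the empirical covariance of the $\xi_v$ tends to $I/k$. So with probability tending to one,
$$\|X\nu\|^2\ge\sum_v\big((\xi_v-\bar\xi)^\top\nu'\big)^2\ge\frac{mn}{2k}\|\nu'\|^2 .$$
Thus $\|\nu'\|^2=O_P(n^{1/2})$. Any one row of $J\nu=0$ gives $|n^{-3/4}\nu_1|=|\bar\xi^\top\nu'|=O_P(n^{-1/4})$. Both terms of $\operatorname{Err}(w_\infty)$ are therefore $O_P(n^{-1/2})$.

**Model II.** The test error is
$$\operatorname{Err}(w)=(w_1-1)^2+\frac{w_1^2}{n}+\frac{\|w'\|^2}{k\sqrt n}.$$
The $m$ vectors $\zeta$ are linearly independent almost surely, and their law does not depend on $n$. In particular, $J$ has rank $m$. The interpolation constraint in each clique is
$$w_1(y+\bar\eta)+n^{-1/4}\zeta^\top w'=y,\qquad\text{where }\bar\eta=O_P(n^{-1/2}).$$
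There is an interpolant $(1,w')$ with $\|w'\|=O_P(n^{-1/4})$, so $\|w^{\rm ex}\|=O_P(1)$. The constraint then forces $w_1^{\rm ex}=1+O_P(n^{-1/4})$, and $\operatorname{Err}(w^{\rm ex})=O_P(n^{-1/2})$.

For CV, every interpolant satisfies $x_v^\top w=y+w_1(\eta_v-\bar\eta)$. On the set of interpolants, therefore,
$$\Omega(w)=\|w\|^2+\gamma\lambda mn+\gamma\lambda\,w_1^2\sum_v(\eta_v-\bar\eta)^2 ,$$
and the last sum is $mn(1-o_P(1))$. There is an interpolant $(0,w')$ with $\|w'\|^2=O_P(n^{1/2})$. Comparing $w^\dagger$ with it gives $(w_1^\dagger)^2=O_P(n^{-1/2})$. By Theorem 2(b) and Jensen's inequality,
$$\mathbb E[\operatorname{Err}(w_\infty)\mid\text{data}]\ge(w_1^\dagger-1)^2=1-o_P(1).\qquad∎$$
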